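# Strategyproof Facility Location with High Probability: Tight Ratios for the $L_p$ Norm of Costs, $p\ge 2$

Claude

*Autonomous unpublished manuscript*

## Abstract

A planner must place one facility on the real line, using locations reported by agents who each want to minimize their expected distance to it. Her objective is the $L_p$ norm of the distances. Feigenbaum, Sethuraman and Ye showed that the best approximation ratio of a deterministic strategyproof mechanism is $2^{1-1/p}$. Randomized mechanisms are usually judged by their expected ratio, but the facility is built only once. We ask what ratio can be guaranteed with high probability.

For every finite $p\ge2$ and every $q<1$, we give a mechanism that is strategyproof in expectation and, on every profile, has ratio at most
$$\rho_p=\Big(1+(2^p-1)^{-1/(p-1)}\Big)^{1-1/p}<\frac32$$
with probability at least $q$. No smaller constant works for all $q<1$ and all numbers of agents. For $p=2$ we find the whole tradeoff: the infimum of the ratios achievable with probability $q\in(1/2,1)$, for all numbers of agents, is $\sqrt{4q/(2q+1)}$. For $1<p<2$ we show that the deterministic ratio can be beaten, without finding the best constant. Our mechanisms occasionally place the facility outside the interval spanned by the reports. We show that this is necessary.

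## 1 Introduction

A facility is to be built on the real line for $n$ agents. Each agent knows his own location and would like the facility to be close to it. The planner asks for the locations, and wants the $L_p$ norm of the resulting distances to be small. She cannot use payments, and she wants a *strategyproof* mechanism, one in which no agent can lower his expected distance by lying. For $p>1$ this rules out always choosing the optimal location. Following Procaccia and Tennenholtz [10], she settles for an approximation.

Feigenbaum, Sethuraman and Ye [5] proved that the median has ratio $2^{1-1/p}$, and that no deterministic strategyproof mechanism does better. Randomization can help in expectation. For $p=\infty$, the Left-Right-Middle (LRM) mechanism of [10] has expected ratio $3/2$. It picks each extreme report with probability $1/4$ and their midpoint with probability $1/2$. For $p=2$, the mechanism of Feldman and Wilf [6] has expected ratio at most $(1+\sqrt2)/2$. It tosses a fair coin between the average report and a random report. For general $p$, it is shown in [5] that shift and scale invariant strategyproof mechanisms have expected ratio at least $(1+2^{1-1/p})/2$. The same paper bounds the probability of the optimal location in strategyproof mixtures with dictatorships and order statistics, and deduces that such mixtures cannot beat the median for finite integer $p>2$.

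Both of these randomized mechanisms are optimal half of the time, and on some profiles they are as bad as the median during the other half. A planner who builds only once may want more assurance. What ratio can she promise with probability $0.99$?

The two-agent analysis in [5] is carried out for mechanisms that keep the facility between the reports, and the authors note that their result does not depend on this assumption. For our question the assumption is decisive. Under it, no strategyproof mechanism improves on the median's ratio with any fixed probability above $1/2$. Without it, for $p\ge2$, the ratio $\rho_p$ can be guaranteed with probability arbitrarily close to one. This ratio is smaller even than the lower bound on the expected ratio:

| | $p=2$ | $p=3$ | $p=4$ | $p\to\infty$ |
|---|---|---|---|---|
| Best deterministic ratio [5] | 1.414 | 1.587 | 1.682 | 2 |
| Lower bound in expectation, invariant mechanisms [5] | 1.207 | 1.294 | 1.341 | 1.5 |
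| Best ratio with probability tending to 1 | 1.155 | 1.238 | 1.291 | 1.5 |

Our mechanisms use a rare and distant placement to charge all agents the same amount in expectation. This common toll cannot be tailored to individuals, so it does not recover the optimum for finite $p>1$. It is also not very expensive: the expected ratio of our $\rho_p$-mechanism is at most 5, however small the failure probability.

The closest earlier question that we know of is that of Procaccia, Wajc and Zhang [11]. They model a risk averse planner by trading the expected ratio against variance, for the maximum and total cost objectives. Barak and Talgam-Cohen [3] evaluate lotteries in another way, by the largest expected individual cost. Chan, Lin and Wang [4] and Hastings [8] study deterministic or expected $L_p$ ratios in higher dimensions. The ingredients of our toll have precedents. Obtaining a desired outcome with probability close to one is the idea of virtual implementation [1], waste replaces payment in the work on money burning [7], and Babaioff, Kleinberg and Slivkins [2] use rare, large rebates to obtain truthfulness in expectation.

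Section 2 gives the model. In Section 3 we introduce a family of strategyproof mechanisms that extends LRM and the Feldman–Wilf mechanism, and use it to prove the upper bounds. Section 4 contains the lower bounds, which assume no anonymity, continuity or invariance. Section 5 lists open questions.

## 2 Model

There are $n\ge2$ agents with location profile $\mathbf x=(x_1,\dots,x_n)\in\mathbb R^n$. A *mechanism* assigns to every profile, for every $n$, a random location $Y_{\mathbf x}\in\mathbb R$ with $\mathbb E|Y_{\mathbf x}|<\infty$.

**Definition 1.** A mechanism is *strategyproof* if $\mathbb E|Y_{\mathbf x}-x_i|\le \mathbb E|Y_{(x_i',\mathbf x_{-i})}-x_i|$ for all $\mathbf x$, $i$ and $x_i'$.

We identify a vector in $\mathbb R^n$ with the random variable obtained by picking a coordinate uniformly, and write $X$ for the variable given by $\mathbf x$. Agents may be split fractionally when we speak of, say, the top quarter of a vector. We write $Z^+=\max(Z,0)$, $Z^-=(-Z)^+$ and $\|Z\|_p=(\mathbb E|Z|^p)^{1/p}$. The $j$th largest coordinate of $Z$ is $z_{[j]}$, and $Q_\beta(Z)=z_{[\lceil\beta n\rceil]}$. Thus
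$$\mathbb P(Z>Q_\beta(Z))<\beta\le\mathbb P(Z\ge Q_\beta(Z)).$$

Unless stated otherwise, $1<p<\infty$. Up to the factor $n^{1/p}$, the *social cost* of a location $y$ is $\|X-y\|_p$. Its unique minimizer $OPT$ is characterized by
$$\mathbb E\big((X-OPT)^+\big)^{p-1}=\mathbb E\big((OPT-X)^+\big)^{p-1}.\tag{1}$$
A location $y$ is *$\rho$-good* if $\|X-y\|_p\le\rho\|X-OPT\|_p$. The $\rho$-good locations form a compact interval. For profiles with two distinct locations we use the elementary identity
$$\min_y\big(a|y|^p+b|1-y|^p\big)=\big(a^{-1/(p-1)}+b^{-1/(p-1)}\big)^{-(p-1)}\qquad(a,b>0).\tag{2}$$

**Definition 2.** For $\rho\ge1$, a mechanism is a *$(\rho,q)$-approximation* if, on every profile, its output is $\rho$-good with probability at least $q$. We let $\rho^*(p,q)$ be the infimum of the $\rho$ for which a strategyproof $(\rho,q)$-approximation exists.

**Example.** Two agents report $0$ and $1$. LRM picks $0,\frac12,1$ with probabilities $\frac14,\frac12,\frac14$. Suppose instead that we pick $\frac12$ with probability $0.99$, and each of $\frac12\pm50$ with probability $0.005$, and that we shift and scale this lottery for other reports. An agent at $t$ then has expected cost at least $0.99\,|t-\frac{x_1+x_2}2|+\frac12|x_2-x_1|$, with equality if he is truthful. Exaggerating by one unit saves him at most $0.495$ in the first term and costs him $0.5$ in the second. The distant points thus act as a toll on disagreement. This toll is slightly too high, since it rewards small understatements. Lemma 2 below calibrates it exactly.

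## 3 Score Mechanisms

We first design the expected cost of an agent as a function of his location $t$, and then recover a lottery from it. The cost will be the larger of two scores, one for the agents to the right of $t$ and one for those to the left.

**Definition 3.** A *score* is a symmetric function $\varphi:\mathbb R^n\to\mathbb R$ such that

1. $\varphi$ is nondecreasing in each coordinate;
2. $\varphi(aZ+c)=a\varphi(Z)+c$ for $a\ge0$ and $c\in\mathbb R$;
3. $\varphi$ is convex on the cone of decreasingly sorted vectors;
4. $\varphi(Z)+\varphi(-Z)\ge0$.

Its *cost curve* on the profile $\mathbf x$ is
$$U_{\mathbf x}(t)=\max\big\{\varphi((X-t)^+),\ \varphi((t-X)^+)\big\}.$$

Every weighted average of order statistics satisfies conditions 1–3. Condition 4 holds whenever $\varphi\ge Q_\beta$ for some $\beta\le1/2$. The maximum of two scores is a score.

**Lemma 1.** *For every score and profile there are a random location $Y^0_{\mathbf x}\in[\min_i x_i,\max_i x_i]$ and a number $\tau(\mathbf x)\ge0$ such that*
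$$U_{\mathbf x}(t)=\mathbb E|Y^0_{\mathbf x}-t|+\tau(\mathbf x),\qquad \mathbb P(Y^0_{\mathbf x}\le t)=\tfrac12\big(1+U'_{\mathbf x}(t+)\big).$$
*Moreover, $U_{\mathbf x}(x_i)\le U_{(x_i',\mathbf x_{-i})}(x_i)$ for all $i$ and $x_i'$.*

*Proof.* The coordinates of $(X-t)^+$ are convex in $t$ and keep their order as $t$ varies. The same holds for $(t-X)^+$. By conditions 1 and 3, $U_{\mathbf x}$ is convex. It equals $\varphi(X)-t$ for $t\le\min_i x_i$, and $t+\varphi(-X)$ for $t\ge\max_i x_i$. Hence the second formula defines a distribution supported between the extreme reports.

The functions $U_{\mathbf x}(t)$ and $\mathbb E|Y^0_{\mathbf x}-t|$ have the same right derivative, so they differ by a constant. Comparing them at both ends gives $\tau(\mathbf x)=\frac12(\varphi(X)+\varphi(-X))\ge0$.

Finally, at $t=x_i$ the truthful report makes the $i$th coordinate of both $(X-t)^+$ and $(t-X)^+$ zero. By condition 1, no other report gives a smaller value. ∎

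We call $Y^0_{\mathbf x}$ the *core* and $\tau(\mathbf x)$ the *toll*. For $\varphi(Z)=\mathbb EZ$ the core is the Feldman–Wilf mechanism, and for $\varphi(Z)=\frac12(z_{[1]}+z_{[n]})$ it is LRM. In both cases the toll is zero. The next lemma collects a positive toll.

**Lemma 2.** *For every score and every $\varepsilon\in(0,1)$, there is a strategyproof mechanism that draws from the core with probability $1-\varepsilon$. The remaining outcomes contribute at most $\varepsilon(x_{[1]}-x_{[n]})+\tau(\mathbf x)$ to the expected social cost.*

*Proof.* Let $d=2(1-\varepsilon)\tau(\mathbf x)/\varepsilon$. With probability $1-\varepsilon$ draw from the core. With probability $\varepsilon/2$ pick $\frac12(x_{[1]}+x_{[n]})$, and with probability $\varepsilon/4$ each pick $x_{[n]}-d$ and $x_{[1]}+d$.

The distances from a point $t$ to the last two locations add up to at least $x_{[1]}-x_{[n]}+2d$, with equality if $t$ is a report. So the expected distance from $t$ to the facility is at least
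$$(1-\varepsilon)U_{\mathbf x}(t)+\frac\varepsilon2\max_j|t-x_j|,$$
again with equality if $t$ is a report. An agent at $t$ minimizes both terms by reporting $t$, so the mechanism is strategyproof.

The midpoint has social cost at most $x_{[1]}-x_{[n]}$, and each outer point has social cost at most $x_{[1]}-x_{[n]}+d$. This gives the second claim. ∎

For instance, the core of $\varphi(Z)=z_{[1]}$ is the midpoint of the extreme reports. So for $p=\infty$ the exact optimum can be chosen with probability $1-\varepsilon$.

### 3.1 The $L_2$ Norm

We use a rank-dependent average in the sense of Yaari [13]. The Cauchy–Schwarz step below is an instance of Moriguti's method [9].

**Theorem 1.** *For $1/2<q<1$, we have $\rho^*(2,q)\le\sqrt{4q/(2q+1)}$.*

*Proof.* Let $\rho=\sqrt{4q/(2q+1)}$. We find a score whose core is $\rho$-good with probability at least $q$. The theorem follows by applying this to values slightly above $q$ and using Lemma 2.

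Put $\alpha=(2q-1)/(4q)<1/4$, so that $\rho^2=1/(1-\alpha)$. Define the nondecreasing function
$$h(u)=\begin{cases}u/(1-\alpha),&0\le u<\alpha,\\ 2q-1+4q(1-q)(u-\alpha),&\alpha\le u\le1-\alpha,\\ 1,&1-\alpha\le u\le 1.\end{cases}$$
Then $h(u)\ge\min\{1,u/(1-\alpha)\}\ge u$, and $h(u)+h(1-u)=2q$ on $[\alpha,1-\alpha]$. Let
$$\varphi(Z)=\sum_j\Big(h\big(\tfrac jn\big)-h\big(\tfrac{j-1}n\big)\Big)z_{[j]}.$$
For $Z\ge0$ this equals $\int_0^\infty h(\mathbb P(Z>s))\,ds$. Hence $\varphi(Z)\ge\mathbb EZ$ for every $Z$, and $\varphi$ is a score.

If $X$ has standard deviation $\sigma$, the $\rho$-good interval $[l,r]$ has endpoints $\mathbb EX\mp\sigma\sqrt{\alpha/(1-\alpha)}$. Fix $t<l$ and shift so that $t=0$. Then $\mathbb EX>\sqrt\alpha\,\|X\|_2$, so $\mathbb P(X>0)>\alpha$ by Cauchy–Schwarz. We claim that $\varphi(X^+)>\varphi(X^-)$.

1. Suppose $\mathbb P(X<0)<\alpha$. Then $\varphi(X^-)=\mathbb EX^-/(1-\alpha)$ and $\mathbb EX^-\le\sqrt\alpha\,\|X\|_2$. Therefore
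$$\varphi(X^+)-\varphi(X^-)\ge\mathbb EX-\tfrac{\alpha}{1-\alpha}\mathbb EX^->0.$$

2. Suppose $\mathbb P(X<0)\ge\alpha$. Let $w=2$ on the leftmost $\alpha$ fraction of the agents, and $w=(1-2\alpha)/(1-\alpha)$ on the rest. Then $w$ has mean 1 and variance $\alpha/(1-\alpha)$, so $\mathbb E[wX]\ge l>0$ by Cauchy–Schwarz. The two values of $2qw$ are $4q$ and $1/(1-\alpha)$. Since $\mathbb P(X>0)\le1-\alpha$, we have $\varphi(X^+)\ge\mathbb EX^+/(1-\alpha)=2q\,\mathbb E[wX^+]$. Since $h(u)\le4q\min(u,\alpha)+(u-\alpha)^+/(1-\alpha)$, we have $\varphi(X^-)\le2q\,\mathbb E[wX^-]$. Subtracting proves the claim.

Thus $U_{\mathbf x}(t)=\int_t^\infty h(\mathbb P(X>s))\,ds$ for all $t<l$. By Lemma 1, $\mathbb P(Y^0_{\mathbf x}\le t)=\frac12(1-h(u))$, where $u=\mathbb P(X>t)>\alpha$. By reflection, for $t'>r$ we have $\mathbb P(Y^0_{\mathbf x}\ge t')=\frac12(1-h(u'))$, where $u'=\mathbb P(X<t')>\alpha$.

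As $u+u'\ge1$, we get $h(u)+h(u')\ge2q$, and so $\mathbb P(t<Y^0_{\mathbf x}<t')\ge q$. Now let $t\uparrow l$ and $t'\downarrow r$. ∎

### 3.2 The $L_p$ Norm for $p\ge2$

Fix $p\ge2$, and set
$$\alpha=2^{-p},\quad\theta=(2^p-1)^{-1/(p-1)},\quad R=\rho_p^p=(1+\theta)^{p-1},\quad D=1+1/\theta,\quad M=D^{p-1}.$$
The function $\ln(2^p-1)$ is concave and vanishes at $p=1$, so $\theta$ increases with $p$. We will use
$$\tfrac13\le\theta<\tfrac12,\qquad R\ge(4/3)^{p-1},\qquad(2\theta)^{p-1}=\frac1{2(1-\alpha)},\qquad\alpha M=(1-\alpha)R.\tag{3}$$

Our first score is
$$\varphi_1(Z)=Q_\alpha(Z)+\frac1{2\alpha}\,\mathbb E(Z-Q_\alpha(Z))^+.$$
It is the average of $Q_\alpha(Z)$ and the mean of the top $\alpha$ fraction of $Z$, the latter being the conditional value-at-risk [12]. In particular, it is a weighted average of the $\lceil\alpha n\rceil$ largest coordinates.

For large $p$, much smaller groups can pull the optimum a long way, and we need a second score to detect them. Let $\varphi_2(Z)$ be the unique root $c$ of
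$$\|(Z-c)^+\|_{p-1}+(3/4)^{1/(p-1)}\big(Q_{1/4}(Z)-c\big)=0.$$
The left side is strictly decreasing in $c$, nondecreasing in $Z$, and jointly convex in $(Z,c)$ for sorted $Z$. Also $\varphi_2\ge Q_{1/4}$. So $\varphi_2$ is a score, and it depends only on the $\lceil n/4\rceil$ largest coordinates. We use
$$\varphi=\varphi_1\ \text{ if }2\le p\le3,\qquad\varphi=\max(\varphi_1,\varphi_2)\ \text{ if }p>3.$$

We will show that the cost curve has slope $-1$ at every point to the left of the $\rho_p$-good interval. After shifting and scaling, such a point is $0$ and the optimum is $1$. Accordingly, let
$$f(z)=R|z-1|^p-|z|^p,$$
and call $X$ *normalized* if $OPT=1$ and $\mathbb Ef(X)<0$.

The function $f$ decreases on $(-\infty,D]$ and increases afterwards, with $f(0)=R$, $f(1)=-1$ and $f(D)=-M$. The function $F(y)=f(-y)=R(1+y)^p-y^p$ is increasing and convex for $y\ge0$.

Define $\psi(z)=f(\min(z,D))$, with one exception: if $p>3$, put $\psi(z)=-z^p$ for $0<z<1$. Then $\psi\le f$, the function $\psi$ is nonincreasing, and $-\psi(z)\le\min(z^p,M)$ for $z>0$.

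**Lemma 3.** *Let $v>0$, and assume $v\ge1$ if $p>3$. Then*
$$\alpha F(v)+(1-\alpha)\psi(v)\ge0,\tag{4}$$
$$F(v)-\psi(v)\le2vF'(v).\tag{5}$$

*Proof.* Here $\psi(v)=f(\min(v,D))$. By (2), applied to an interval of length $2v$,
$$\alpha(1+v)^p+(1-\alpha)|v-1|^p\ge(2v)^p\alpha/R=v^p/R.$$
This is (4) for $v\le D$. The case $v>D$ follows because $F$ increases.

For (5), it suffices to show that $-f'(z)\le F'(|z|)$ for $z\le D$, and to integrate from $-v$ to $\min(v,D)$. For $z\le0$ there is equality. For $0\le z\le1$ we have $z^{p-1}+R(1-z)^{p-1}\le R=F'(0)/p$. For $z\ge1$ we need $2z^{p-1}\le R\big((z-1)^{p-1}+(z+1)^{p-1}\big)$, which holds by convexity. ∎

In the next four lemmas $X$ is normalized, and
$$s=Q_\alpha(X^+),\quad v=\varphi(X^+),\quad G=\mathbb E\big(\psi(X)-\psi(s)\big)^+,\quad J=\mathbb E\big(\psi(s)-\psi(X)\big)^+.$$
Thus $\mathbb E\psi(X)=\psi(s)+G-J$. The term $G$ comes from the agents to the left of $s$, and $J$ from those to its right.

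**Lemma 4.** *We have $0<s\le v$ and $\mathbb E(X-s)^+\le2\alpha(v-s)$. If $p>3$, then $v\ge\varphi_2(X^+)\ge1$.*

*Proof.* If $\mathbb P(X>0)\le\alpha$, then $\mathbb Ef(X)\ge(1-\alpha)R-\alpha M=0$, a contradiction. So $s>0$. The next two inequalities follow from $\varphi_1(X^+)\le v$.

Let $m=Q_{1/4}(X^+)$. If $m\ge1$, then $\varphi_2(X^+)\ge1$. Otherwise (1) gives
$$\mathbb E((X-1)^+)^{p-1}=\mathbb E((1-X)^+)^{p-1}\ge\tfrac34(1-m)^{p-1},$$
and again $\varphi_2(X^+)\ge1$. ∎

**Lemma 5.** *If $\varphi(X^-)\ge v$, then $G\ge\alpha\big(F(v)-\psi(s)\big)$.*

*Proof.* Write $W=X^-$ and $\beta=\mathbb P(W>0)$. There are two cases.

*Case 1: $\varphi_1(W)\ge v$.* If $\beta\ge\alpha$, the top $\alpha$ fraction of $W$ is positive and has mean at least $v$, so Jensen's inequality gives the claim. If $\beta<\alpha$, then $Q_\alpha(W)=0$ and $\mathbb EW\ge2\alpha v$. Bounding $F$ by its tangent at $v$,
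$$G\ge\beta\big(F(v)-\psi(s)\big)+F'(v)(\mathbb EW-\beta v)\ge\beta\big(F(v)-\psi(s)\big)+2(\alpha-\beta)vF'(v).$$
Now use (5) and $\psi(v)\le\psi(s)$.

*Case 2: $\varphi_1(W)<v$.* Then $p>3$ and $\varphi_2(W)\ge v\ge1$. Also $-v^p\le\psi(s)\le0$. Let $m=Q_{1/4}(W)\le\varphi_1(W)<v$ and $u=(1+m)/(1+v)$. For $y\ge v$,
$$F(y)-F(v)\ge(R-1)\big((1+y)^p-(1+v)^p\big)\ge(R-1)\,p\,(1+v)(y-v)^{p-1}.$$
The last step uses $(a+b)^p-b^p\ge p\int_0^b((a+w)^{p-1}-w^{p-1})\,dw\ge pba^{p-1}$.

Since $\varphi_2(W)\ge v$, we have $\mathbb E((W-v)^+)^{p-1}\ge\frac34(v-m)^{p-1}$. Since $R\ge16/9$, we have $(R-1)p\ge R$. Therefore
$$\mathbb E\big(F(W)-F(v)\big)^+\ge\tfrac34R(1+v)^p(1-u)^{p-1}.\tag{6}$$

If $u\le1/2$, then (6) gives $G\ge\alpha R(1+v)^p=\alpha(F(v)+v^p)$, which suffices.

If $u>1/2$, then $m>0$, and at least a quarter of the agents have $X\le-m$. As $F(y)/(1+y)^p$ decreases, $F(m)\ge u^pF(v)$. Using (6),
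$$G\ge\tfrac14\big(F(m)-\psi(s)\big)+\mathbb E\big(F(W)-F(v)\big)^+\ge-\alpha\psi(s)+F(v)\Big[\tfrac14u^p+\tfrac32(1-u)^p\Big].$$
By (2), the reciprocal of the bracket is at most $\big(4^{1/(p-1)}+(2/3)^{1/(p-1)}\big)^{p-1}$. By the power mean inequality, this is at most $2^{p-1}\big(\frac{2+\sqrt{2/3}}2\big)^2<2^p$. So the bracket exceeds $\alpha$. ∎

**Lemma 6.** *We have $J\le\alpha F(v)+(1-\alpha)\psi(s)$.*

*Proof.* Let $g=-\psi'/p$ on $(0,\infty)$. It is continuous and nonnegative, and vanishes on $[D,\infty)$.

*Case 1: $2\le p\le3$.* Put $\Lambda=(1-\alpha)/(2\alpha)=2^{p-1}-\frac12$. We first show that
$$g(y)\le\Lambda g(z)\quad\text{whenever }0<z\le y.\tag{7}$$
For $p=2$ the function $g$ is nonincreasing, so (7) holds. For $p>2$, let $j=p-2$ and $r=R^{-1/j}$. On $(0,D)$ the derivative $g'(z)$ has the sign of $z^j-R|1-z|^j$. So $g$ increases only on $[\frac1{1+r},\frac1{1-r}]$, where it goes from $(1+r)^{-j}$ to $(1-r)^{-j}$.

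Now $r=(1+\theta)^{-(j+1)/j}\le5/9$. Indeed, $r\le(3/4)^3$ for $p\le5/2$. For $p\ge5/2$ we have $\theta\ge(2^{5/2}-1)^{-2/3}>7/20$, and so $r\le(20/27)^2$. By concavity of $z^j$,
$$\Big(\frac{1+r}{1-r}\Big)^j\le(7/2)^j\le2\cdot2^j-(1/2)^j\le\Lambda,$$
which proves (7).

Let $\omega(y)=\mathbb P(X>y)$ and $\mu=\min_{[s,v]}g$. On $[s,\infty)$ we have $\omega\le\alpha\le1-\alpha$, and $\int_s^\infty\omega\le2\alpha(v-s)$ by Lemma 4. Using (7) and $\Lambda\ge1$,
$$\frac Jp=\int_s^\infty g\,\omega\le\int_s^v(g-\mu)\,\omega+\Lambda\mu\int_s^\infty\omega\le(1-\alpha)\int_s^vg.$$
So $J\le(1-\alpha)(\psi(s)-\psi(v))$, and (4) finishes this case.

*Case 2: $p>3$.* We first show that $2pg\le F'(1)$, that is, $2g\le2^{p-1}R-1$. On $(0,1]$ this is clear, since $g\le1$ there. On $[1,D]$,
$$g(z)=z^{p-1}-\big((1+\theta)(z-1)\big)^{p-1}\le(p-1)z^{p-2}\,\theta(D-z)\le\theta M\Big(\frac{p-2}{p-1}\Big)^{p-2}\le\frac{\theta M}2.$$
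By (3), $(2\theta)^{p-1}\le4/7$, so Bernoulli's inequality gives $1-2\theta\ge\frac3{7(p-1)}$. As $M\le2^pR$,
$$2^{p-1}R-\theta M\ge2^{p-1}R(1-2\theta)\ge\frac{16}{21}\cdot\frac{2^{p-1}}{p-1}>1,$$
as required.

Let $\sigma=\sup_{z>s}\frac{\psi(s)-\psi(z)}{z-s}$. Then $2\sigma\le F'(1)$, and $J\le2\alpha\sigma(v-s)$ by Lemma 4. If $s\ge1$, convexity of $F$ gives $J\le\alpha(F(v)-F(s))$, and we apply (4) at $s$.

Suppose $s<1$. Since $v\ge1$, we have $2\alpha\sigma(v-1)\le\alpha(F(v)-F(1))$. It remains to prove
$$2\alpha\sigma(1-s)\le\alpha F(1)+(1-\alpha)\psi(s)=R-\alpha-(1-\alpha)s^p.$$
From $\psi(s)=-s^p$, $-\psi(z)\le\min(z^p,M)$ and $M\ge2^p$, we get $\sigma\le\frac{M-s^p}{M^{1/p}-s}\le\frac M{2-s}$. Since $\frac s{2-s}\ge s^2\ge s^p$,
$$2\alpha\sigma(1-s)\le(1-\alpha)R\Big(1-\frac s{2-s}\Big)\le(1-\alpha)(R-s^p)\le R-\alpha-(1-\alpha)s^p.\qquad∎$$

**Lemma 7.** *For every $\delta>0$, $\varphi((X+\delta)^+)\ge\varphi(X^+)+\delta$.*

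*Proof.* Since $s>0$, all coordinates on which $\varphi_1$ depends rise by $\delta$, and so does $\varphi_1$. The same holds for $\varphi_2$ if $\mathbb P(X>0)\ge1/4$. It therefore suffices to show that $\varphi_2(Z)\le\varphi_1(Z)$ for $Z=X^+$ when $p>3$ and $\mathbb P(Z>0)<1/4$.

We need the bound
$$-f(z)-1\le(M-1)\,z/3\qquad(z\ge1).\tag{8}$$
It is clear for $z\ge3$, so it is enough to check that $(-f(z)-1)/z$ is nondecreasing on $[1,3]$. This follows from $-zf'(z)\ge-f(z)$. With $y=1-1/z\in[0,2/3]$, that inequality reads $Ry^{p-1}(p-y)\le p-1$, and its left side increases with $y$. By convexity and (3),
$$R(2/3)^{p-1}=\big(\tfrac23+\tfrac13\cdot2\theta\big)^{p-1}\le\tfrac23+\tfrac13(2\theta)^{p-1}\le\tfrac67 .$$
Since $\frac67(p-\frac23)\le p-1$ for $p\ge3$, this proves (8).

We have $\mathbb Ef(Z)\le\mathbb Ef(X)<0$, so $0$ is not $\rho_p$-good for the profile $Z$. After rescaling we may assume that $Z$ is itself normalized, and we write $s=Q_\alpha(Z)$. Let $c=\varphi_2(Z)$, so that $c\ge1$ by Lemma 4. Since $Q_{1/4}(Z)=0$, equation (1) gives
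$$\tfrac34c^{p-1}=\mathbb E((Z-c)^+)^{p-1}\le\mathbb E((1-Z)^+)^{p-1}\le1.$$
In particular $c<D$.

Let $Z'$ equal $\max(Z,c)$ on the top quarter of $Z$, and $0$ elsewhere. Since $c<D$, we have $\mathbb Ef(Z')\le\mathbb Ef(Z)<0$. By (1), the optimal location for $Z'$ is $c$. Hence $\|Z'\|_p^p>R\|Z'-c\|_p^p$, which says that $\mathbb Ef(Z'/c)<0$.

Suppose that $\varphi_1(Z)<c$. Then $s<c$ and
$$\mathbb E[Z\mathbf 1_{Z>c}]\le\frac c{c-s}\,\mathbb E(Z-s)^+\le2\alpha c.$$
By (8) and (3),
$$\mathbb Ef(Z'/c)\ge\frac{3R-1}4-\frac{2\alpha(M-1)}3=\frac{R+8\alpha(R+1)-3}{12}.$$
The right side is positive. For $p\le4$ use $R\ge\frac{16}9$ and $8\alpha\ge\frac12$. For $4\le p\le5$ use $R\ge\frac{64}{27}$ and $8\alpha\ge\frac14$. For $p\ge5$ use $R>3$. This contradiction proves the lemma. ∎

We can now prove the main upper bound.

**Theorem 2.** *For every finite $p\ge2$ and every $q<1$, there is a strategyproof $(\rho_p,q)$-approximation. It can be chosen so that its expected social cost is at most 5 times the optimum.*

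*Proof.* If $X$ is normalized, then $\varphi(X^-)<\varphi(X^+)$. Otherwise Lemmas 5 and 6 would give
$$\mathbb Ef(X)\ge\mathbb E\psi(X)=\psi(s)+G-J\ge0.$$

Now take any profile, with $\rho_p$-good interval $[l,r]$. For $t<l$ the profile $(X-t)/(OPT-t)$ is normalized. Hence $U_{\mathbf x}(t)=\varphi((X-t)^+)$ on $(-\infty,l)$. By Lemma 7 its slope there is at most $-1$, and therefore exactly $-1$. By Lemma 1, the core puts no mass to the left of $l$. By reflection, it puts none to the right of $r$.

Apply Lemma 2 with $\varepsilon=\min\{1-q,\frac14n^{-1/p}\}$. This gives a strategyproof $(\rho_p,q)$-approximation.

For the expected cost, let $o=\|X-OPT\|_p$. For $Z\ge0$, Hölder's and Markov's inequalities give $\varphi_1(Z)\le2\|Z\|_p$ and, when $p>3$, $\varphi_2(Z)\le(4^{1/3}+\sqrt{4/3})\|Z\|_p\le3\|Z\|_p$. So $\tau(\mathbf x)\le U_{\mathbf x}(OPT)\le3o$. Also $x_{[1]}-x_{[n]}\le2n^{1/p}o$. By Lemma 2, the expected social cost is at most $(\rho_p+\frac12+3)o\le5o$. ∎

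We note that $\rho_p<(1+2^{1-1/p})/2$ for every $p\ge2$, as claimed in the introduction. Convexity and (3) give $\rho_p^p\le\frac{16}{27}(3/2)^p$. The weighted AM–GM inequality gives $\big((1+2^{1-1/p})/2\big)^p\ge2^{-2/3}(3/2)^p$, and $\frac{16}{27}<2^{-2/3}$.

### 3.3 The $L_p$ Norm for $1<p<2$

In this range we prove only that the median can be beaten.

**Theorem 3.** *For each $1<p<2$ there is $\rho<2^{1-1/p}$ such that a strategyproof $(\rho,q)$-approximation exists for every $q<1$.*

*Proof.* Use the score $Q_\beta$ with $\beta<1/2$. Its core is the midpoint of the $\lceil\beta n\rceil$th smallest and largest reports. If this point is not optimal, we may shift, scale and reflect so that these two reports are $-v\le v$ and $OPT=1$.

For a parameter $R\in(1,2^{p-1}]$, let $f(z)=R|z-1|^p-|z|^p$ and $M=-\min f$. Then $f$ decreases on $(-\infty,1]$, and $M$ is continuous in $R$. We have
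$$\mathbb Ef(X)\ge\begin{cases}\beta(R-M)+(1-2\beta)f(1/2),&v\le1/2,\\ \beta f(-1/2)-(1-\beta)M,&v\ge1/2.\end{cases}$$
At $R=2^{p-1}$ we have $M=R$, $f(1/2)>0$ and $f(-1/2)>R$. So both bounds are positive for some fixed $\beta$ close to $1/2$, and they stay positive for some $R<2^{p-1}$. The core is then always $R^{1/p}$-good, and Lemma 2 applies. ∎

## 4 Lower Bounds

All our lower bounds use two fixed groups of agents, one located at $x$ and the other at $y>x$. Write $Y_{x,y}$ for the output of a strategyproof mechanism, and let
$$A(x,y)=\mathbb E|Y_{x,y}-x|,\qquad B(x,y)=\mathbb E|Y_{x,y}-y|.$$
Moving the members of a group one at a time, as in [6], shows that the group cannot gain by a joint misreport:
$$A(x,y)\le\mathbb E|Y_{x',y}-x|,\qquad B(x,y)\le\mathbb E|Y_{x,y'}-y|.\tag{9}$$
In particular, $A$ is 1-Lipschitz in $x$ and $B$ is 1-Lipschitz in $y$.

### 4.1 Mechanisms That Stay Between the Reports

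**Theorem 4.** *Let $1<p<\infty$ and $q>1/2$. A strategyproof $(\rho,q)$-approximation that always places the facility between the extreme reports has $\rho\ge2^{1-1/p}$. Moreover, $\rho^*(p,1)=2^{1-1/p}$.*

*Proof.* Take two agents and suppose $\rho<2^{1-1/p}$. The endpoints of $[x,y]$ have ratio $2^{1-1/p}$. So we can fix $\Delta\ge2$ large enough that all $\rho$-good locations lie in $[x+1,y-1]$ whenever $y=x+\Delta$.

For $z\in[x,y]$, the sum $|z-x-1|+|z-y+1|$ is at most $\Delta$, and it equals $\Delta-2$ if $z$ is $\rho$-good. By (9),
$$A(x+1,y)+B(x,y-1)\le\Delta-2q.$$
Since $A(x,y-1)+B(x,y-1)=\Delta-1$, we get
$$A(x+1,y)\le A(x,y-1)-(2q-1).$$
Applying this for $x=0,1,2,\dots$ eventually makes $A$ negative, a contradiction.

If $q=1$ and $\rho<2^{1-1/p}$, then with two agents the facility lies between the reports automatically, so the same argument applies. The median is strategyproof and always $2^{1-1/p}$-good [5], which gives the equality. ∎

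### 4.2 General Mechanisms

The next lemma limits how often a mechanism can favor one group without locating the facility at that group.

**Lemma 8.** *Let $0<a\le b<1/2$. Suppose that for all $x<y$, a strategyproof mechanism satisfies $Y_{x,y}\in[x+a(y-x),\,x+b(y-x)]$ with probability at least $q$. Then $q\le\frac1{2(1-b)}$.*

*Proof.* Let $\gamma=2q(1-b)-1$, and fix an integer $\Delta_0\ge1/a$. Consider integers $x,y$ with $\Delta=y-x\ge\Delta_0$. The function
$$u\mapsto\frac{|u-\Delta|-|u|}\Delta-\big(|u-1|-|u|+1\big)$$
is at least $-1$ everywhere, and equals $1-2u/\Delta$ on $[1,\Delta]$. Its expectation at $u=Y_{x,y}-x$ is thus at least $q(1-2b)-(1-q)=\gamma$. By (9),
$$A(x+1,y)-A(x,y)+1\le\frac{B(x,y)-A(x,y)}\Delta-\gamma.\tag{10}$$

Let $W(x,y)=B(x,y)-A(x+1,y)+1$. It lies between $B(x,y)-A(x,y)$ and $B(x,y)-A(x,y)+2$, so $|W(x,y)|\le\Delta+2\le2\Delta$. Using $B(x,y+1)\le B(x,y)+1$ and then (10),
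$$\begin{aligned}W(x,y+1)+A(x+1,y+1)-A(x,y)&\le W(x,y)+A(x+1,y)-A(x,y)+1\\&\le\frac{\Delta+1}\Delta\,W(x,y)-\gamma.\end{aligned}$$

Average this over $x=0,\dots,T-1$ with $y=x+\Delta$. Let $w_\Delta\in[-2,2]$ be the average of $W(x,x+\Delta)/\Delta$. The $A$ terms on the left telescope, and $A\ge0$, so
$$w_{\Delta+1}\le w_\Delta-\frac{\gamma-A(0,\Delta)/T}{\Delta+1}.$$
Sum over $\Delta=\Delta_0,\dots,K$ and let $T\to\infty$. This gives $\gamma\sum_{\Delta=\Delta_0}^K\frac1{\Delta+1}\le4$ for every $K$. Hence $\gamma\le0$. ∎

**Theorem 5.** *For $1<p<\infty$ and $1/2<q<1$,*
$$\rho^*(p,q)\ \ge\ \lambda(p,q):=\left(1+\Big(\frac{(2q-1)^p}{(2q)^p-1}\Big)^{1/(p-1)}\right)^{1-1/p}.$$

*Proof.* If a fraction $\beta$ of the agents is at $1$ and the rest are at $0$, the $p$th power of the social cost of $z$ is $c_\beta(z)=(1-\beta)|z|^p+\beta|1-z|^p$. Let $b_0=1-\frac1{2q}<\frac12$, and choose $\beta_0$ so that $c_{\beta_0}(0)=c_{\beta_0}(b_0)$. That is,
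$$\frac{\beta_0}{1-\beta_0}=\frac{b_0^p}{1-(1-b_0)^p}=\frac{(2q-1)^p}{(2q)^p-1}.$$
The minimizer $z^*$ of $c_{\beta_0}$ lies in $(0,b_0)$. By (2), both $0$ and $b_0$ have ratio exactly $\lambda(p,q)$.

Suppose that a strategyproof $(\rho,q)$-approximation exists with $1\le\rho<\lambda(p,q)$. Choose $0<a<z^*<b<b_0$ so that $c_{\beta_0}(a)$ and $c_{\beta_0}(b)$ exceed $\rho^pc_{\beta_0}(z^*)$. For large $n$, these strict inequalities also hold for some fraction $\beta=k/n$.

By convexity, all $\rho$-good locations for this fraction lie in $[a,b]$. The same holds, after shifting and scaling, wherever the two groups are placed. Lemma 8 now gives
$$q\le\frac1{2(1-b)}<\frac1{2(1-b_0)}=q,$$
a contradiction. ∎

We have $\lambda(2,q)^2=4q/(2q+1)$, and $\lambda(p,q)\to\rho_p$ as $q\uparrow1$. Combining Theorems 1, 2, 4 and 5 gives the following.

**Corollary 1.** *For $1/2<q<1$, $\rho^*(2,q)=\sqrt{4q/(2q+1)}$. For every finite $p\ge2$,*
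$$\lim_{q\uparrow1}\rho^*(p,q)=\rho_p<2^{1-1/p}=\rho^*(p,1).$$

## 5 Discussion

For $p=2$ the tradeoff is now known at every confidence level. The best ratio is $1$ for $q\le1/2$, by the Feldman–Wilf mechanism. It rises continuously to $2/\sqrt3$ as $q$ approaches $1$, and jumps to $\sqrt2$ at $q=1$. For $p>2$ we have found the limit as $q\uparrow1$, but we do not know for which $q<1$ Theorem 5 is tight. For $1<p<2$ even the limit is open. We know only that it lies in $[\rho_p,2^{1-1/p})$, and we do not claim that the lower end is attained.

We made no attempt to optimize the expected ratio in Theorem 2. It would be interesting to know which pairs of expected and high-probability ratios can be achieved together.

Finally, the toll relies on two features of the standard model: agents are risk neutral, and the whole line is available. By Theorem 4, some room outside the reports is needed. Our mechanisms go out to a distance proportional to $\tau(\mathbf x)/\varepsilon$. How does the best guarantee change if the facility must stay within a given multiple of the spread of the reports?
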